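# Accelerating EXTRA with Two Noncommuting Gossip Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EXTRA algorithm for distributed optimization contains two gossip matrices, which are almost always taken to be equal. We ask whether unequal matrices can make it faster, and show that the gain can be quadratic. Suppose the local functions are smooth and convex and their average is strongly convex, with condition ratio $\kappa$. On every $n$-agent graph of conductance $\phi$, we construct two gossip matrices with which unmodified EXTRA needs $O(\kappa+\sqrt\kappa\log^3 n/\phi)$ iterations per digit of accuracy. On rings, grids and tori of side $s$, explicit weights give $O(\kappa+s\sqrt\kappa)$, which is optimal over all pairs. The two matrices must fail to commute: on one family of graphs our pair needs about $\sqrt n$ iterations, while every commuting pair needs about $n$ at every stepsize.

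## 1 Introduction

A group of $n\ge2$ agents sits at the vertices of a connected undirected graph. Agent $i$ knows a function $f_i:\mathbb R^d\to\mathbb R$, and by talking to their neighbors the agents must find

$$x^\star:=\operatorname*{arg\,min}_x f(x),\qquad f:=\frac1n\sum_{i=1}^n f_i. \tag{1}$$

We assume that each $f_i$ is convex with $L$-Lipschitz gradient and that the average $f$ is $m$-strongly convex, and we write $\kappa:=L/m$. This includes least squares with fewer samples per agent than unknowns. It also includes agents with individual parameters $(m_i,L_i)$, by taking $m=\frac1n\sum_i m_i$ and $L=\max_i L_i$.

A *gossip matrix* is a symmetric stochastic matrix that is positive exactly on the edges and the diagonal. Stack the local iterates and gradients as the rows of $x^k$ and $\nabla^k$. Sundararajan, Hu and Lessard [15] write EXTRA [14] with two gossip matrices $W$ and $V$:

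$$x^{k+2}=(I+W)x^{k+1}-\tfrac12(I+V)x^k-\eta(\nabla^{k+1}-\nabla^k),\qquad x^1=Wx^0-\eta\nabla^0. \tag{2}$$

The matrix $V$ acts on vectors that were already exchanged, so it costs no communication. The semidefinite programs of [15] accept any pair, but the explicit pairs tested there commute, and the choice recommended in [14] is $V=W$. *Can a different second matrix make EXTRA faster?*

Existing bounds give no reason to think so. Let $\gamma$ be the spectral gap of $W$. When every $f_i$ is strongly convex, Li and Lin [8] obtain $O(\kappa+1/\gamma)$ iterations per digit. Linear convergence with only $f$ strongly convex is proved in [9, 14]. The analysis in [17] allows two matrices, but its rate is never better than $1-O(\gamma)$. The weights of a single matrix are optimized numerically in [3]. The dependence $1/\sqrt\gamma$ is attained in [7, 8, 13, 18] by changing the algorithm, using momentum, Chebyshev iterations or outer loops.

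The obstacle is easy to see on a ring with uniform weights and $V=W$. Let $X_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$, and let $f_i$ be $L/2$ times the squared distance to the line $\mathbb RX_i$, so that $\kappa=2$. Starting from $x^0=X$, the iterates remain multiples of $X$ and all gradients vanish. The error decays at the rate $\sqrt{1-\gamma/2}=1-O(n^{-2})$, whatever the stepsize.

**Main contributions.** We prove three results.

- On rings, grids and tori, an explicit pair $(W,V)$ gives $O(\kappa+s\sqrt\kappa)$ iterations per digit (Theorem 5). No pair has a better order (Proposition 8).
- On every graph, some pair gives $O(\kappa+\sqrt\kappa\log^3n/\phi)$ (Theorem 7). The conductance $\phi$ can be as large as order $\sqrt\gamma$.
- Commuting pairs can be polynomially slower, even with the best weights and stepsize (Theorem 9). This happens on the planar grid, and on other graphs the loss is quadratic up to logarithms.

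Our pairs are independent of $m$ and $L$, and they satisfy the original assumptions of [14].

The proofs treat (2) as a network of masses joined by springs and dashpots. When $V=W$, the dashpots are proportional to the springs, so slow oscillations are barely damped. We weaken the springs along a hierarchy of cuts. Every oscillation is then forced to stretch some weak springs, and the dashpots beside them absorb its energy.

Several ideas are borrowed. Mixing at the speed of the conductance was achieved for Markov chains by enlarging the state space [2], and such liftings were related to ADMM in [5]. We keep the states and change only the weights. The passage from a resolvent bound to energy decay follows the time-cutoff argument used for wave and Schrödinger equations [1]. Our cuts form a boundary-linked expander decomposition in the spirit of [6, 12].

Section 2 reduces the convergence rate to a matrix inequality. Section 3 constructs the matrices, Section 4 proves the lower bounds, and Section 5 treats the other two algorithms studied in [15].

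## 2 Preliminaries

**Notation.** We use Euclidean and Frobenius norms for vectors and stacked iterates, and $\|x\|_P^2:=\langle x,Px\rangle$. Let $J:=\frac1n11^{\mathsf T}$ and $x_\perp:=(I-J)x$. The eigenvalues of $I-W$ are $0=\gamma_1<\gamma_2\le\dots\le\gamma_n$. The symbol $\lesssim$ hides absolute constants. For grids and tori these may depend on the dimension of the grid.

Let $e^k$ have rows $x_i^k-x^\star$, and let $u^\star$ have rows $\nabla f_i(x^\star)$. We say that an algorithm has *time constant* $\tau=1/(1-\rho)$ with *prefactor* $c$ if $0\le\rho<1$ and

$$\|e^k\|\le c\,\rho^k\Big(\|e^0\|+\frac{\|u^\star\|}{\sqrt{mL}}\Big) \tag{3}$$

for all $k$, all $d$, all admissible functions and all starting points.

Define the *damping* and *stiffness* matrices

$$D:=\tfrac12(I-V),\qquad K:=\tfrac12(I+V)-W,$$

so that $W=I-D-K$ and $V=I-2D$. Put $v^k:=\eta(\nabla^k-u^\star)$ and $p^0:=\eta u^\star+Ke^0$. Then (2) is equivalent to

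$$e^{k+1}=(I-D)e^k-p^k-v^k,\qquad p^{k+1}=p^k+Ke^{k+1},\qquad Jp^k=0. \tag{4}$$

We say that $(D,K)$ has *speed* $r\in(0,1]$ if $0\preceq rD\preceq K\preceq D\preceq\frac14I$ and

$$\|P(\beta)x\|\ge r(r+|\beta|)\|x\|,\qquad\text{where } P(\beta):=K+\beta D-|\beta|^2I, \tag{5}$$

for all complex $x\perp1$ and all $\beta\in\mathbb C$ with $|1-\beta|=1$. Such $\beta$ satisfy $\operatorname{Re}\beta=|\beta|^2/2$. The case $\beta=0$ gives $K\succeq r^2I$ on $1^\perp$. We write $\|p\|_\dagger$ for the norm on $1^\perp$ defined by the pseudoinverse $K^\dagger$.

The first statement is a version of the usual primal-dual energy inequality.

**Proposition 1.** *Suppose $(D,K)$ has speed $r$ and $0<\eta\le1/(3L)$. Then $E^k:=\|e^k\|^2-\|e^k\|_K^2+\|p^k\|_\dagger^2$ satisfies*

$$E^{k+1}\le E^k-\langle e^k,v^k\rangle,\qquad \|e^k\|^2\le2E^k,\qquad \sum_k\|v^k\|^2\le\eta LE^0 .$$

**Proof.** Let $\delta:=e^{k+1}-e^k$ and $F:=De^k+v^k$, so that $p^k=-\delta-F$. Expanding with (4),

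$$E^{k+1}-E^k=\|e^k\|_K^2-\|\delta\|^2-2\langle e^k+\delta,F\rangle\le\|e^k\|_K^2-2\langle e^k,F\rangle+\|F\|^2. \tag{6}$$

Co-coercivity gives $\|v^k\|^2\le\eta L\langle e^k,v^k\rangle$, so $\|F\|^2\le\frac12\|e^k\|_D^2+\langle e^k,v^k\rangle$. Since $K\preceq D$, the first claim follows. The second follows from $K\preceq\frac14I$, and the third by summing the first. ∎

**Lemma 2.** *Suppose $(D,K)$ has speed $r$. Let $|\zeta|=1$ and $\beta=1-\zeta$. If $e,p,b,h\perp1$ satisfy*

$$(\beta/\zeta+D)e+p=b,\qquad \beta p=Ke+K^{1/2}h,$$

*then $\|e\|+\|p\|_\dagger\lesssim a/r$, where $a:=\|b\|+\|h\|$.*

**Proof.** We work on $1^\perp$ and write $\omega:=|\beta|$ and $P:=P(\beta)$. Since $\beta^2/\zeta=-\omega^2$, we have $Pe=\beta b-K^{1/2}h$. Since $\operatorname{Re}\beta\ge0$, every $x$ satisfies

$$\|x\|_K^2\le\operatorname{Re}\langle x,Px\rangle+\omega^2\|x\|^2. \tag{7}$$

Together with (5), this gives $\|K^{1/2}P^{-1}\|\le\sqrt2/r$. The same holds for $P^*=P(\bar\beta)$, so $\|P^{-1}K^{1/2}\|\le\sqrt2/r$. Hence $\|e\|\lesssim a/r$.

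Taking $x=e$ in (7) gives $\|e\|_K^2\le\omega\|e\|\|b\|+\|e\|_K\|h\|+\omega^2\|e\|^2$, so $\|e\|_K\lesssim(1+\omega/r)a$.

If $\omega\ge r$, the second equation gives $\|p\|_\dagger\le(\|e\|_K+\|h\|)/\omega\lesssim a/r$. If $\omega<r$, the first equation and $D\preceq K/r$ give $\|p\|_\dagger\le(\|b\|+\omega\|e\|+\|e\|_K)/r\lesssim a/r$. ∎

The next lemma turns speed into a rate for the nonlinear algorithm.

**Lemma 3.** *If $(D,K)$ has speed $r$, then EXTRA with $\eta=\min\{1/(3L),\,r/\sqrt{mL}\}$ satisfies (3) with $c\lesssim1$ and $\tau\lesssim\kappa+\sqrt\kappa/r$.*

**Proof.** Put
$$T:=\frac1{\eta m}+\frac1r+\frac{\eta L}{r^2}\lesssim\kappa+\frac{\sqrt\kappa}r,$$
and let $N\ge T$ be a multiple of $4$. We bound the disagreement and the average separately over $N$ iterations.

*Disagreement.* Let $\chi_k:=\max\{0,1-|2k/N-1|\}$. By (4), the finitely supported sequences $\tilde e^k:=\chi_ke^k_\perp$ and $\tilde p^k:=\chi_kp^k$ satisfy

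$$\tilde e^{k+1}=(I-D)\tilde e^k-\tilde p^k+b^k,\qquad \tilde p^k=\tilde p^{k-1}+K\tilde e^k+K^{1/2}h^k,$$

where

$$b^k=(\chi_{k+1}-\chi_k)e_\perp^{k+1}-\chi_kv_\perp^k,\qquad h^k=(\chi_k-\chi_{k-1})(K^\dagger)^{1/2}p^{k-1}.$$

Proposition 1 gives $\sum_k(\|b^k\|^2+\|h^k\|^2)\lesssim(1/N+\eta L)E^0$. The generating functions $\sum_k\zeta^k(\cdot)$ satisfy the equations of Lemma 2. By Parseval's identity,

$$\frac1N\sum_{k=N/4}^{3N/4}\big(\|e_\perp^k\|^2+\|p^k\|_\dagger^2\big)\lesssim\Big(\frac1{r^2N^2}+\frac{\eta L}{r^2N}\Big)E^0\lesssim\frac TNE^0. \tag{8}$$

*Average.* Define

$$\Psi(e):=\eta\sum_i\big(f_i(x^\star+e_i)-f_i(x^\star)-\langle u_i^\star,e_i\rangle\big).$$

This function is convex, nonnegative and $\eta L$-smooth, with $\Psi(0)=0$ and $\nabla\Psi(e^k)=v^k$. Let

$$a^k:=\frac1N\sum_{j=1}^ke^j,\qquad \Delta:=\sum_{k=1}^N\langle e^k,v^k\rangle\le E^0-E^{N+1}.$$

For $k\le N$, the identity $Ka^k=(p^k-p^0)/N$ and Jensen's inequality give

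$$\|a_\perp^k\|\le\frac{2\sqrt{E^0}}{rN},\qquad \Psi(a^k)\le\frac1N\sum_{j=1}^N\Psi(e^j)\le\frac\Delta N. \tag{9}$$

Strong convexity of $f$, smoothness of $\Psi$, and the bound $\|\nabla\Psi\|^2\le2\eta L\Psi$ yield

$$\tfrac12\eta m\|Ja^N\|^2\le\Psi(Ja^N)\le2\Psi(a^N)+\eta L\|a_\perp^N\|^2 .$$

Since $\kappa/r^2\le T^2$, it follows that $\|Ja^N\|^2\lesssim(T/N)E^0$.

By (4), $Je^{k+1}=Je^k-Jv^k$. Summation by parts therefore gives

$$\frac1N\sum_{k=1}^N\|Je^k\|^2=\langle Ja^N,e^{N+1}\rangle-\sum_{k=1}^N\langle a_\perp^k,v^k\rangle+\sum_{k=1}^N\langle a^k,v^k\rangle .$$

The first two terms are $O(\sqrt{T/N})E^0$, by the bound on $Ja^N$, by (9) and by Proposition 1. For the third, convexity gives $\langle a^k,v^k\rangle\le\langle e^k,v^k\rangle+\Psi(a^k)-\Psi(e^k)$. By (9), these bounds sum to at most $\Delta$.

*Conclusion.* The energy is nonincreasing, so $E^{N+1}$ is at most its average over $N/4\le k\le3N/4$. Combining (8) with the last estimate,

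$$E^{N+1}\le2(E^0-E^{N+1})+O(\sqrt{T/N})E^0 .$$

Thus $E^{N+1}\le\frac34E^0$ for some $N\lesssim T$. The argument used only (4), so it can be repeated from any iteration. Finally, $E^0\le2\|e^0\|^2+2\eta^2\|u^\star\|^2/r^2$ and $\eta^2/r^2\le1/(mL)$. ∎

## 3 Design of the two gossip matrices

We now take $D$ and $K$ to be graph Laplacians with edge weights $d_{ij}$ and $k_{ij}$. The following criterion asks that every slowly varying vector be close to one that jumps only across weak springs.

**Lemma 4.** *Let $0<r_0\le1$. Suppose $r_0D\preceq K\preceq D\preceq\frac14I$, and $K\succeq r_0^2I$ on $1^\perp$. Suppose that for every $\omega\in(0,1]$ and every unit vector $x\in\mathbb C^n$ with $\|x\|_K^2\le2\omega^2$ and $\|x\|_D^2\le r_0$, there are $t\in\mathbb C^n$ and $\theta\ge0$ such that*

$$\|x-t\|\le\tfrac12,\qquad k_{ij}\le\theta d_{ij}\ \text{ whenever }t_i\ne t_j,\qquad(\theta+\omega)\|t\|_D\sqrt{r_0}\le\tfrac14\omega^2. \tag{10}$$

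*Then $(D,K)$ has speed $r_0/36$.*

**Proof.** Let $x\perp1$ be a unit vector, and write $\omega=|\beta|$ and $P=P(\beta)$. If $\omega\le r_0/2$, then (7) gives $\|Px\|\ge\frac34r_0^2$. If $\omega>1$, then $\|K+\beta D\|\le\omega^2/2$, so $\|Px\|\ge\omega^2/2$.

For $r_0/2<\omega\le1$ there are three cases.

- If $\|x\|_D^2>r_0$, then $\|Px\|\ge|\operatorname{Im}\beta|\,\|x\|_D^2\ge r_0\omega/2$.
- If $\|x\|_K^2>2\omega^2$, then (7) gives $\|Px\|\ge\omega^2$.
- Otherwise take $t$ from (10). Cauchy–Schwarz over the edges gives $|t^*(K+\beta D)x|\le(\theta+\omega)\|t\|_D\|x\|_D\le\omega^2/4$. Since $|t^*x|\ge\frac12$ and $\|t\|\le\frac32$, we get $\|Px\|\ge\omega^2/6$.

In every case $\|Px\|\ge r_0(r_0+\omega)/36$. ∎

**Rings, grids and tori.** Let $[j]_2$ be the largest power of two dividing $j$. On the grid $\{1,\dots,s\}^q$, give each edge along which a coordinate changes from $j$ to $j+1$ the damping weight $1/(16q)$ and the stiffness weight $\theta_j/(16q)$, where

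$$\theta_j:=\frac1{1+[j]_2^{3/2}/\sqrt s}. \tag{11}$$

On the torus, which is a ring when $q=1$, also give the wrap-around edges equal and sufficiently small positive weights in $D$ and $K$.

**Theorem 5.** *With these weights, $W=I-D-K$ and $V=I-2D$ are gossip matrices. For a suitable $\eta$, EXTRA satisfies (3) with $c\lesssim1$ and $\tau\lesssim\kappa+s\sqrt\kappa$.*

**Proof.** On the grid, $K\preceq D\prec\frac14I$, so $W$ and $V$ are gossip matrices. We verify Lemma 4 with $r_0=c_0/s$ for a small constant $c_0$. The torus then follows by continuity, and Lemma 3 gives the rate.

Let $B$ be a power of two. Cut a path into blocks of at most $B$ vertices by removing the edges $j$ divisible by $B$. Each block contains at most $B/(2b)$ edges with $[j]_2=b$. Summing over powers of two $b\le s$,

$$\sum_{j\in\text{block}}\frac1{\theta_j}\le B+\frac B2\sum_{b}\sqrt{b/s}\le3B .$$

Let $t$ replace $x$ by its block averages, and let $\mathcal E:=\sum_j\theta_j|x_{j+1}-x_j|^2$. By Cauchy–Schwarz, $|x_i-t_i|^2$ is at most $3B$ times the part of $\mathcal E$ inside the block of $i$. Hence

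$$\|x-t\|^2\le3B^2\mathcal E,\qquad\sum_j|t_{j+1}-t_j|^2\le2\sum_j|x_{j+1}-x_j|^2+24B\mathcal E .$$

On the grid, let $\Pi_a$ be block averaging along coordinate $a$, and put $t:=\Pi_1\cdots\Pi_qx$. These orthogonal projections commute, so $I-\Pi_1\cdots\Pi_q\preceq\sum_a(I-\Pi_a)$. Each also commutes with differences along the other coordinates. Applying the path estimates line by line gives

$$\|x-t\|^2\le48qB^2\|x\|_K^2,\qquad\|t\|_D^2\lesssim\|x\|_D^2+B\|x\|_K^2 .$$

Taking $s\le B<2s$ shows that $K\succeq r_0^2I$ on $1^\perp$ when $c_0$ is small. Also $\theta_j\ge1/(1+s)$, so $K\succeq r_0D$.

Given $\omega$ and $x$ as in Lemma 4, let $B$ be the largest power of two with $384qB^2\omega^2\le1$. If there is none, take $B=1$, so that $t=x$. In both cases $\|x-t\|\le\frac12$, and $B$ has order $1/\omega$.

If $B\ge s$, then $t$ is constant and (10) is immediate. Otherwise $\omega\gtrsim1/s$, so $\|t\|_D^2\lesssim\omega$. We may take $\theta=\sqrt s/B^{3/2}$, and then $\theta+\omega\lesssim\sqrt s\,\omega^{3/2}$. Therefore $(\theta+\omega)\|t\|_D\sqrt{r_0}\lesssim\sqrt{c_0}\,\omega^2$, which proves (10) for small $c_0$. ∎

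**General graphs.** Start from any gossip matrix $\{w_{ij}\}$ on the graph. Write $w(U,U')$ for the total weight between disjoint vertex sets, and define

$$\phi:=\min_{0<|U|\le n/2}\frac{w(U,U^c)}{|U|},\qquad \ell:=\log_2n,\qquad\alpha:=\frac1{4\ell}.$$

Begin with one cluster containing all vertices, and run through the stages $\nu=\phi,2\phi,4\phi,\dots$. During stage $\nu$, repeat the following step for as long as possible. Find a cluster $C$ and a set $U\subset C$ with $0<|U|\le|C|/2$ and

$$w(U,C\setminus U)<\nu|U|+\alpha\,w(U,C^c). \tag{12}$$

Choose $U$ minimal under inclusion, split $C$ into $U$ and $C\setminus U$, and give each edge between the two parts the label $\nu_{ij}:=\nu$.

No split occurs at stage $\phi$. All clusters are singletons after the first stage with $\nu\ge1$. So every edge receives a label in $[2\phi,2)$. Set

$$d_{ij}:=w_{ij}/8,\qquad k_{ij}:=\nu_{ij}w_{ij}/16. \tag{13}$$

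Then $\phi D\preceq K\preceq D\preceq\frac14I$, and $W$ and $V$ are gossip matrices on the same graph. The next lemma shows that each cluster remains stiff despite all the weakened springs inside it.

**Lemma 6.** *Let $S$ be a cluster at the end of stage $\nu$. Let $x\in\mathbb R^S$, and let $z$ be $x$ minus a median of its entries. Then*

$$\sum_{i\in S}\big(\nu+\alpha w(i,S^c)\big)z_i^2\le\frac{20\ell}\nu\,\mathcal E,\qquad\text{where }\ \mathcal E:=\sum_{ij\subset S}\nu_{ij}w_{ij}(z_i-z_j)^2 .$$

**Proof.** By treating the positive and negative parts separately, we may assume that $z\ge0$ and that $z$ is supported on at most half of $S$. For $U\subseteq S$, put $\Gamma(U):=\sum_{ij\subset U}w_{ij}|z_i^2-z_j^2|$, and let $\Gamma:=\Gamma(S)$. No level set of $z^2$ satisfies (12) in $S$. Integrating over the level sets gives

$$\sum_{i\in S}\big(\nu+\alpha w(i,S^c)\big)z_i^2\le\Gamma. \tag{14}$$

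Consider a later split of a cluster $C\subseteq S$, with smaller side $U$, at stage $\nu'\ge\nu$. For nonempty $U'\subseteq U$, minimality implies that $U\setminus U'$ fails (12). Subtracting that inequality from (12) for $U$ gives

$$w(U',C\setminus U)\le\nu'|U'|+\alpha w(U',C^c)+w(U',U\setminus U').$$

Integrating over the level sets of $z^2$ in $U$ gives

$$\sum_{i\in U}w(i,C\setminus U)z_i^2\le\sum_{i\in U}\big(\nu'+\alpha w(i,C^c)\big)z_i^2+\Gamma(U). \tag{15}$$

Orient each edge $ij\subset S$ so that $i$ was on the smaller side when the edge was cut, and put $M:=\sum_{ij\subset S}w_{ij}z_i^2/\nu_{ij}$. Divide (15) by $\nu'$ and sum over all splits inside $S$. The left sides add up to $M$.

Each vertex lies in at most $\ell$ of the sets $U$, because its cluster at least halves each time. Also, the edges from $C$ to $S\setminus C$ have labels at most $\nu'$. Therefore

$$M\le\frac\ell\nu\sum_{i\in S}\big(\nu+\alpha w(i,S^c)\big)z_i^2+\ell\alpha\sum_{ij\subset S}\frac{w_{ij}}{\nu_{ij}}(z_i^2+z_j^2)+\frac{\ell\,\Gamma}\nu .$$

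By (14), the first term is at most $\ell\Gamma/\nu$. The second is at most $\frac14(2M+\Gamma/\nu)$, since $z_i^2+z_j^2\le2z_i^2+|z_i^2-z_j^2|$. Hence $M\le\frac92\ell\Gamma/\nu$.

Finally, $|z_i^2-z_j^2|\le(z_i-z_j)^2+2z_i|z_i-z_j|$. As in the proof of Cheeger's inequality, Cauchy–Schwarz gives

$$\Gamma\le\frac{\mathcal E}\nu+2\sqrt{\mathcal EM}\le\frac{\mathcal E}\nu+\frac\Gamma2+\frac{9\ell\mathcal E}\nu .$$

So $\Gamma\le20\ell\mathcal E/\nu$, and (14) finishes the proof. ∎

**Theorem 7.** *With the weights (13) and a suitable $\eta$, EXTRA satisfies (3) with $c\lesssim1$ and*

$$\tau\lesssim\kappa+\frac{\sqrt\kappa\,\log^3n}\phi .$$

**Proof.** We verify Lemma 4 with $r_0=c_0\phi/\ell^3$ and then apply Lemma 3.

Fix a stage $\nu$ and a vector $x\in\mathbb C^n$. Define $t$ on each cluster by taking medians of the real and imaginary parts of $x$. Summing Lemma 6 over the clusters gives

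$$\|x-t\|^2\le\frac{320\ell}{\nu^2}\|x\|_K^2,\qquad\|t\|_D^2\lesssim\|x\|_D^2+\frac{\ell^2}\nu\|x\|_K^2. \tag{16}$$

For the second bound, note that $t$ varies only across edges between clusters. On those edges, $x-t$ is controlled by the boundary term in Lemma 6.

At stage $\phi$ there is a single cluster. So on $1^\perp$ we have $K\succeq\frac{\phi^2}{320\ell}I\succeq r_0^2I$ when $c_0$ is small.

Given $\omega$ and $x$ as in Lemma 4, take the first stage with $\nu\ge\omega\sqrt{2560\ell}$. Then $\|x-t\|\le\frac12$. If $\nu=\phi$, then $t$ is constant and (10) is immediate.

Otherwise $\phi\le\nu\lesssim\omega\sqrt\ell$, so $r_0\lesssim c_0\,\omega\,\ell^{-5/2}$. Edges between clusters have labels at most $\nu$, so we may take $\theta=\nu/2$. By (16), $\|t\|_D^2\lesssim\ell^{3/2}\omega$. Therefore

$$(\theta+\omega)\|t\|_D\sqrt{r_0}\lesssim\omega\ell^{1/2}\cdot\omega^{1/2}\ell^{3/4}\cdot(c_0\omega)^{1/2}\ell^{-5/4}=\sqrt{c_0}\,\omega^2,$$

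and (10) holds for small $c_0$. ∎

## 4 Lower bounds

In this section $W$ and $V$ are arbitrary gossip matrices and $\eta>0$ is arbitrary. We first bound what any pair can achieve.

**Proposition 8.** *If EXTRA satisfies (3), then $K\succ0$ on $1^\perp$, and*

$$\tau\ge\max\Big\{\frac\kappa2,\ \sqrt{\frac{\kappa-1}{\gamma_2}}\Big\}.$$

**Proof.** Take identical quadratics of curvature $m$ or $L$, started in consensus. They give $\eta m\ge1-\rho$ and $\eta L\le2$. Hence $\kappa(1-\rho)\le\eta L\le2$.

Now let $f_i(x)=\frac L2x^2+u_i^\star x$. Every initial state of (4) arises from some $x^0$ and some $u^\star\perp1$. For real $z$, consider the symmetric matrix

$$Z(z):=(z-1)^2I+(z-1)(D+\eta LI)+zK\quad\text{on }1^\perp .$$

If $Z(z)a=0$, then $e^k=z^ka$ and $p^k=-z^k(z-1+D+\eta L)a$ solve (4). So $Z(z)$ is nonsingular for all $z>\rho$. It is positive definite for large $z$, and hence for all $z>\rho$. In particular $K=Z(1)\succ0$.

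Test $Z(\rho)\succeq0$ on a unit eigenvector of $D+K$ with eigenvalue $\gamma_2$. This gives $\gamma_2\ge(1-\rho)\eta L-(1-\rho)^2\ge(\kappa-1)(1-\rho)^2$. ∎

Commuting pairs face a second obstacle. Two slow modes with nearly equal frequencies can be combined into a motion that no local function resists.

**Theorem 9.** *Suppose $WV=VW$ and $\kappa\ge12$. If EXTRA satisfies (3), then for every $3\le j\le n$,*

$$\frac1\tau\le40(1+\log c)\,\varepsilon,\qquad\text{where }\ \varepsilon:=\gamma_j+\frac{2\sqrt{\gamma_j}}{j-2}.$$

**Proof.** Choose common orthonormal eigenvectors of $D$ and $K$ for $\gamma_2,\dots,\gamma_j$. Their $D$-eigenvalues lie in $[0,\gamma_j]$, and their $K$-eigenvalues lie in $(0,\gamma_j]$. By pigeonhole, two of them, $a$ and $b$, have $K$-eigenvalues $\omega^2$ and $\omega'^2$ with $0\le\omega-\omega'\le\sqrt{\gamma_j}/(j-2)$.

*The functions.* We construct a matrix $X\ne0$ with columns in $\operatorname{span}(a,b)$, and Hessians $0\preceq Q_i\preceq LI$, such that $Q_iX_i=0$ and $\frac1n\sum_iQ_i\succeq\frac L{12}I$. The construction is an elementary substitute for Forster's isotropic position [4].

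Assign to agent $i$ a line through the origin containing $(a_i,b_i)$. Suppose first that some line is assigned to at least $n/3$ agents. Take $d=1$, and let $X$ be a nonzero combination of $a$ and $b$ that vanishes at those agents. Put $Q_i=L$ there and $Q_i=0$ elsewhere.

Otherwise, three distinct lines divide the projective line into closed arcs, each containing the lines of at least $n/3$ agents. Choose an invertible map $A$ that sends these three lines to the angles $0^\circ,60^\circ,120^\circ$. Put $X_i:=A(a_i,b_i)^{\mathsf T}$, and let $Q_i$ be $L$ times the projection onto the normal of agent $i$'s transformed line. Every direction is at least $30^\circ$ away from one of the three arcs. So the average Hessian is at least $\frac13\cdot\frac L4I$.

*The resolvent.* Let $f_i(x)=\frac12x^{\mathsf T}Q_ix$, and write $Q$ for the block-diagonal Hessian. Then $u^\star=0$, so $e^k=\Phi_ke^0$ with $\|\Phi_k\|\le c\rho^k$. The function $G(z):=\sum_k\Phi_kz^{-k-1}$ is analytic for $|z|>\rho$, and $\|G(z)\|\le c/(|z|-\rho)$. By (4), for $z\ne1$ it is the inverse of

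$$H(z):=(z-1)I+D+\frac z{z-1}K+\eta Q .$$

Taking Hermitian parts shows that $\|G(z)\|\le1/(\operatorname{Re}z-1)$ when $\operatorname{Re}z>1$.

Choose $z_0$ with $|z_0|=1$ and $|z_0-1|=\omega$. Since $QX=0$,

$$H(z_0)X=DX+\frac{z_0}{z_0-1}(K-\omega^2I)X .$$

This has norm at most $\varepsilon\|X\|$, so $\|G(z_0)\|\ge1/\varepsilon$.

*Comparing the bounds.* Put $g:=1-\rho$. We may assume $g\ge40\varepsilon$. Let $z_1:=1+4\varepsilon+\mathrm i\operatorname{Im}z_0$, so that $|z_1-z_0|=4\varepsilon+\omega^2/2\le5\varepsilon$. The left half-disc with center $z_1$ and radius $g/4$ contains $z_0$ and lies in $|z|\ge1-g/2$.

The subharmonic function $\log(4\varepsilon\|G\|)$ is at most $0$ on the diameter of this half-disc. On the arc it is at most $\log(8\varepsilon c/g)\le\log c$. The harmonic measure of the arc seen from $z_0$ is

$$\frac4\pi\arctan\frac{4|z_1-z_0|}g\le\frac{26\varepsilon}g .$$

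Hence $\log4\le26\varepsilon(\log c)/g$, which proves the claim. ∎

Let $G_s$ consist of $s$ disjoint paths of $s$ vertices each, with their first vertices joined into a clique. It has $n=s^2$ vertices.

**Corollary 10.**

1. *On the $q$-dimensional grid or torus of side $s$, with $\kappa\ge2$, the best time constant over all pairs has order $\kappa+s\sqrt\kappa$.*
2. *On the same graphs, with $\kappa\ge12$, every commuting pair has $(1+\log c)\,\tau\gtrsim s^{2q/(q+1)}$.*
3. *On $G_s$ with $\kappa=12$, some pair has $c\lesssim1$ and $\tau\lesssim\sqrt n\log^3n$, while every commuting pair has $(1+\log c)\,\tau\gtrsim n$.*

**Proof.** We may assume that $s$ is large. For $4\le B\le s$, pack $j=\lfloor s/B\rfloor^q$ disjoint cubes of side $B$ into the grid. For each cube, take the function equal to the distance from its boundary layer inside the cube and to zero outside. For any gossip matrix, each function has energy at most $B^q$ and squared norm $\gtrsim B^{q+2}$. No edge joins two supports, so $\gamma_j\lesssim B^{-2}$.

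Taking $B=\lfloor s/2\rfloor$ gives $\gamma_2\lesssim s^{-2}$, and part 1 follows from Proposition 8 and Theorem 5. Taking $B=\lceil s^{q/(q+1)}\rceil$ in Theorem 9 gives part 2.

On $G_s$, use on each path the distance from the clique. These $s$ functions show that $\gamma_s\le6/s^2$ for every gossip matrix. Theorem 9 with $j=s$ gives the lower bound in part 3.

For the upper bound, give path edges the weight $1/3$ and clique edges the weight $1/(3s)$. Suppose a set $U$ with $|U|\le n/2$ contains $a$ whole paths and proper parts of $b$ others. Then $a\le s/2$, and

$$w(U,U^c)\ge\frac b3+\frac{a(s-a-b)}{3s}\ge\frac{a+b}6\ge\frac{|U|}{6s}.$$

So $\phi\ge1/(6s)$, and Theorem 7 applies. ∎

| Graph | Every commuting pair | Pair from Section 3 |
|---|---|---|
| Planar grid or torus | $\Omega(n^{2/3})$ | $\Theta(n^{1/2})$ |
| $q$-dimensional grid or torus | $\Omega(n^{2/(q+1)})$ | $\Theta(n^{1/q})$ |
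| $G_s$ | $\Omega(n)$ | $O(\sqrt n\log^3n)$ |

Table 1: Time constants of EXTRA on $n$ agents, for $\kappa=12$ and bounded prefactor.

**Remark 11.** The hard instances in Theorem 9 are strongly convex only on average. We claim no separation when every $f_i$ is $m$-strongly convex. The construction (13) requires exact sparse cuts, so we do not claim that it runs in polynomial time. The best order over all pairs remains open on graphs whose conductance is much smaller than the square root of the spectral gap.

## 5 Extension to other algorithms

Two further algorithms are given a second gossip matrix in [15]. The first is NIDS [10]:

$$x^{k+2}=(I+W)x^{k+1}-\tfrac12(I+V)\big(x^k+\eta(\nabla^{k+1}-\nabla^k)\big),\qquad x^1=x^0-\eta\nabla^0 .$$

The second is the gradient tracking method of Qu and Li [11], whose exact worst-case rate with one matrix is studied in [16]:

$$x^{k+1}=Wx^k-\eta y^k,\qquad y^{k+1}=Vy^k+\nabla^{k+1}-\nabla^k,\qquad y^0=\nabla^0 .$$

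NIDS inherits the acceleration, and gradient tracking does not.

**Proposition 12.**

1. *Lemma 3 holds for NIDS with prefactor $c\lesssim r^{-1/2}$. Hence NIDS attains the time constants of Theorems 5 and 7.*
2. *For gradient tracking with any $W$, $V$ and $\eta>0$, the bound (3) forces $\rho>\lambda$, where $\lambda$ is the larger of the second-largest eigenvalues of $W$ and $V$.*

**Proof.** NIDS is (4) with $v^k$ replaced by $(I-D)v^k$ and with $p^0=\eta u^\star-D(e^0-v^0)$. With $F=De^k+(I-D)v^k$, the right side of (6) is at most

$$-\|e^k\|_D^2+3\|De^k\|^2-2\langle e^k,v^k\rangle+3\|v^k\|^2\le-\langle e^k,v^k\rangle .$$

So Proposition 1 still holds. The proof of Lemma 3 is unaffected, because $\|I-D\|\le1$ and $J(I-D)=J$. Only the initial energy changes. Since $\|Dx\|_\dagger^2\le\|x\|_D^2/r$, its bound grows by a factor $O(1/r)$.

For gradient tracking, take $f_i(x)=\frac L2x^2+u_i^\star x$ and work on $1^\perp$. For $z\in(\lambda,1]$, both $zI-V$ and $zI-W$ are positive definite. The smallest eigenvalue of their product is therefore positive and continuous in $z$, and it tends to $0$ as $z\downarrow\lambda$. So it equals $\eta L(1-z)$ for some $z\in(\lambda,1)$.

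If $a$ is a corresponding eigenvector of $(zI-V)(zI-W)$, then $x^k=z^ka$ and $y^k=-z^k(zI-W)a/\eta$ solve the recursion. The initialization holds for $u^\star=y^0-La$. Hence $\rho\ge z>\lambda$. ∎
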